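# Threshold Alignment: Estimating and Improving Model Performance with Subexponentially Many Moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Amoukou et al. (2026) prove that moment matching removes the discrepancy between a reweighted source and a target when every disagreement function is affine in the matched features. This condition can fail even for linear classifiers. We extend their theorem to models that are only *thresholds* of $k$ features, or trees built from such thresholds. ① For every target distribution, $\exp(O(k^{3/4}\varepsilon^{-2}\log(k/\gamma)))$ moments force discrepancy at most $\varepsilon$ over all linear classifiers of margin $\gamma$, whatever the source. For majority votes under an arbitrary target, the earlier bounds we know of are exponential in $k$. ② Features chosen without knowledge of the target need exponentially many moments, and so does binning alone. ③ The guarantees for estimating and improving target performance carry over. The proof splits the target into soft bins on which quadratic forms concentrate, and shows that the directions in which such a bin fails to be anti-concentrated have short descriptions.

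## 1 Introduction

A model trained on a labelled *source* domain is often deployed on a *target* domain where only inputs are observed. One way to evaluate it is to reweight the source until selected moments agree with those of the target. Entropic Projection Alignment (**EPA**; Amoukou et al., 2026) does this with the smallest possible change in KL divergence.

The main theorem behind EPA gives zero discrepancy when the features are *aligned* with the model class, meaning that they linearly represent every disagreement between two models. It holds for every distribution with the right moments, so the moments act as a certificate. The price is the number of features. Alignment takes $2^n-1$ features for majority votes over $n$ binary inputs, and infinitely many for linear classifiers on $\mathbb R^n$. Amoukou et al. fall back on quantile bins and leave the design of richer maps open.

We replace linear representation by threshold representation and still obtain a certificate. Our features are polynomials restricted to target-dependent bins. Their number is subexponential in the dimension and depends on the margin only through a logarithm in the exponent. We assume no independence, log-concavity or overlap.

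**Related Works.** Moments control the expectation of a function when it can be *sandwiched* between two combinations of the features with close means (Bazzi, 2009). This principle underlies testable learning with distribution shift (Klivans et al., 2024; Chandrasekaran et al., 2024; Stavropoulos, 2026). Three constructions are available for linear classifiers in dimension $k$.

- Low-degree polynomials work for special distributions, such as the uniform cube and log-concave laws (Diakonikolas et al., 2010; Kane et al., 2013).
- Polynomials of degree $\tilde O(1/\gamma)$ work at margin $\gamma$ (cf. Shalev-Shwartz et al., 2011). This gives exponentially many features once $\gamma\lesssim1/k$.
- Uniform brackets work for every distribution, but their number is exponential in $k$ (Braverman et al., 2021; Dutta et al., 2022).

We know of no earlier $2^{o(k)}$ bound for majority votes under an arbitrary distribution, even for the weaker requirement of $L^1$ approximation.

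The idea of splitting the domain according to the distribution before fitting polynomials appears in agnostic learning of disjunctions (Feldman and Kothari, 2015; Diakonikolas et al., 2025). Those arguments use the structure of disjunctions. Alman et al. (2026) learn functions of halfspaces in subexponential time from noiseless labels, which is a different task. Finally, adding violated constraints one at a time reaches discrepancy $\varepsilon$ with $O(\mathrm{KL}(Q\|P)/\varepsilon^2)$ moments (cf. Della Pietra et al., 1997; Gopalan et al., 2022). Those features depend on the source and certify nothing about other distributions with the same moments.

## 2 Entropic Projection and Alignment

**Notations.** Let $P$ and $Q$ be the source and target distributions on $\mathcal X\times\mathcal Y$, with input marginals $P_X$ and $Q_X$. Let $\mathcal H$ be a hypothesis class, $\ell$ a loss with values in $[0,1]$, and $R_P(h)=\mathbb E_P\,\ell(h(X),Y)$. All functions are measurable. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm of a tensor, and $\mathbb B$ for the unit ball of $\mathbb R^k$. The letters $C,c$ denote positive absolute constants that may change from line to line.

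Given a feature map $\Psi$, EPA returns the distribution $P^\star$ that minimises $\mathrm{KL}(P^\star\|P)$ subject to $\mathbb E_{P^\star}\Psi=\mathbb E_Q\Psi$. We use only the constraint, so our results apply to any reweighting method.

**Definition 2.1 (Discrepancy).** Let $\mathcal G=\{x\mapsto\ell(f(x),h(x)):f,h\in\mathcal H\}$ and
$$\operatorname{disc}(P^\star_X,Q_X)=\sup_{g\in\mathcal G}\big|\mathbb E_{P^\star}g-\mathbb E_Qg\big|.$$

If $\ell$ is symmetric and satisfies the triangle inequality, then every $h\in\mathcal H$ satisfies
$$|R_Q(h)-R_{P^\star}(h)|\le\operatorname{disc}(P^\star_X,Q_X)+\lambda_{P^\star,Q},\tag{1}$$
where $\lambda_{P^\star,Q}=\inf_{f\in\mathcal H}(R_{P^\star}(f)+R_Q(f))$ (Ben-David et al., 2006; Mansour et al., 2009).

Amoukou et al. call $\Phi$ *aligned* if every $g\in\mathcal G$ equals $\beta_0+\beta^\top\Phi$ for some $\beta_0,\beta$. Their theorem states that matching the moments of an aligned map makes the first term of (1) vanish.

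## 3 Estimating Model Performance

We ask the following question.

*If the models are only thresholds of $\Phi$, how many moments are needed to make the discrepancy small?*

**Example 3.1 (Majority Votes).** Let $\mathcal X=\{\pm1\}^n$ with the 0–1 loss, and let
$$\mathcal H_{\rm maj}=\big\{\mathbf 1\{\langle a,x\rangle\ge t\}:\ a\in\{0,\pm1\}^n,\ t\in\mathbb Z+\tfrac12,\ |t|\le n+1\big\}.$$
This class contains the zero function and the indicator of every point. An aligned map therefore has at least $2^n-1$ coordinates, although each model is a threshold of $n$ features.

### 3.1 Threshold Alignment

Fix $\Phi:\mathcal X\to\mathbb B$. A constant coordinate may be included to allow intercepts. For $w\in\mathbb B$, define the *split* $s_w(x)=\mathbf 1\{\langle w,\Phi(x)\rangle\ge0\}$.

**Definition 3.2 (Threshold Alignment).** The map $\Phi$ is **$(M,r)$-aligned** with $(\mathcal H,\ell)$ through $W\subseteq\mathbb B$ if every $g\in\mathcal G$ can be written as
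$$g=\beta_0+\beta^\top\Phi+\Gamma(s_{w_1},\dots,s_{w_M}),\qquad w_1,\dots,w_M\in W,$$
where $\Gamma$ is a multilinear polynomial of degree at most $r$ that maps $\{0,1\}^M$ into $[0,1]$. The target mass near a split is
$$\omega_Q(\gamma)=\sup_{w\in W}Q_X\big(|\langle w,\Phi\rangle|\le\gamma\big).$$

**Theorem 3.3 (Threshold Alignment Implies Small Discrepancy).** *Let $\varepsilon,\gamma\in(0,\frac12]$ and let $r\ge0$ be an integer. For every $\Phi:\mathcal X\to\mathbb B$ and every $Q_X$ there is a feature map $\Psi:\mathcal X\to[-1,1]^N$ with*
$$N\le k+\exp\!\big(C\,r\,k^{3/4}\varepsilon^{-2}\log(k/\gamma)\big)$$
*and the following property. Whenever $\Phi$ is $(M,r)$-aligned with $(\mathcal H,\ell)$, every distribution $P^\star$ satisfies*
$$\operatorname{disc}(P^\star_X,Q_X)\le2M\big(\varepsilon+\omega_Q(\gamma)\big)+2(M+1)\big\|\mathbb E_{P^\star}\Psi-\mathbb E_Q\Psi\big\|_1 .$$
*In particular, if the moments of $\Psi$ match and the loss is as in (1), then for all $h\in\mathcal H$,*
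$$|R_Q(h)-R_{P^\star}(h)|\le\lambda_{P^\star,Q}+2M\big(\varepsilon+\omega_Q(\gamma)\big).$$

The proof is in §B. The case $M=r=0$ is the theorem of Amoukou et al. Boundedness of $\Phi$ costs nothing there, since $\Phi$ can be replaced by a rescaled basis of the span of $\mathcal G$.

**Example 3.4 (Alignment for Majority Votes).** In Example 3.1, take $k=n+1$, $\Phi(x)=(x,1)/\sqrt k$ and $w=(a,-t)/(2k)$. The polynomial $\Gamma(s,s')=s+s'-2ss'$ gives $(2,2)$-alignment. Since $|\langle w,\Phi\rangle|\ge1/(4k^{3/2})$ everywhere, $\omega_Q(1/(5k^{3/2}))=0$. Hence, for **every** target on the cube,
$$\exp\big(O(n^{3/4}\varepsilon^{-2}\log n)\big)$$
moments force discrepancy at most $\varepsilon$. The same count holds when inputs and weights are arbitrary integers of magnitude $n^{O(1)}$.

**Example 3.5 (Alignment for All Linear Classifiers).** Let $\mathcal X$ be the unit ball of $\mathbb R^n$, and suppose the one-dimensional projections of $Q_X$ have densities at most $H$. Take $\Phi(x)=(x,1)/\sqrt2$ and $w=(a,-t)/\sqrt2$ with $|a|=1$ and $|t|\le1$. Then $\omega_Q(\gamma)\le4H\gamma$, so $\exp(O(n^{3/4}\varepsilon^{-2}\log(2nH/\varepsilon)))$ moments suffice. The reweighted source need not have a density.

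**Example 3.6 (Alignment for Oblique Trees).** Consider trees of depth at most $D$ with at most $S$ splits from $W$. For any leaf values and any loss in $[0,1]$, summing over pairs of leaves shows that $\Phi$ is $(2S,2D)$-aligned.

Theorem 3.3 rests on an approximation result for a single split.

**Proposition 3.7 (Sandwiching under Any Distribution).** *Let $\mu$ be a probability measure on $\mathbb B$ and let $\varepsilon,\gamma\in(0,\frac12]$. There is a linear space $\mathcal V\ni1$ of bounded functions on $\mathbb B$, of dimension at most $\exp(Ck^{3/4}\varepsilon^{-2}\log(k/\gamma))$, such that every $w\in\mathbb B$ has $p_w,q_w\in\mathcal V$ with*
$$0\le p_w(x)\le1,\qquad\big|\mathbf 1\{\langle w,x\rangle\ge0\}-p_w(x)\big|\le q_w(x)\le2\quad\text{for all }x\in\mathbb B,$$
$$\mathbb E_\mu q_w\le\varepsilon+\mu(|\langle w,x\rangle|\le\gamma).$$

The proof, in §A, first covers $\mu$ by soft bins on which quadratic forms concentrate. Within a bin, each $w$ is approximated by a vector from a subexponential list. Either the approximation is very accurate, or $\langle w,x\rangle$ rarely comes near zero on the scale of the approximation error. In both cases a piecewise polynomial of degree $O(\sqrt k/\varepsilon^2)$ handles the remainder.

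**Remark 3.8.** Exact matching is not required. If the target moments are estimated from $m$ fresh samples, the expected $\ell_1$ error they contribute in Theorem 3.3 is at most $N/\sqrt m$.

### 3.2 Limits of Fixed Features and Binning

The next result shows that neither fixed features nor bins alone can match Example 3.4. It also rules out any bound polynomial in both $n$ and $1/\varepsilon$.

**Proposition 3.9 (Lower Bounds).** *Consider $\mathcal H_{\rm maj}$ with $n$ sufficiently large, and let $\Psi$ have $N$ coordinates.*

1. *If $N\le2^{cn}$, there are $P_X$ and $Q_X\le2P_X$ with equal $\Psi$-moments and discrepancy above $1/8$.*
2. *Let $Q_X$ be uniform and let $\Psi$ list the indicators of a partition into $N\le\frac12e^{n/8}$ bins. Then some distribution with the same moments has discrepancy at least $c$.*
3. *Let $Q_X$ be uniform and suppose every distribution with the same $\Psi$-moments has discrepancy at most $\varepsilon$. Then $256(N+1)^3\ge\binom nm$ for all integers $1\le m\le(22\varepsilon)^{-2}$.*

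The proof is in §C. When the source already has the target's moments, EPA leaves it unchanged, so these bounds apply to EPA itself.

## 4 Improving Model Performance

Amoukou et al. adapt a model by boosting it on the reweighted source. Their guarantee needs small discrepancy for a class that contains the boosted model. Alignment with the base class does not provide this once the vote is thresholded, but it does provide threshold alignment.

**Example 4.1 (Alignment for Boosted Ensembles).** Suppose the base predictors take values in $[-1,1]$ and span a space of dimension $k$. By John's theorem, this space has a Euclidean norm with $\|F\|_\infty\le|F|\le\sqrt k\|F\|_\infty$. An orthonormal basis $\Phi$ then maps into $\mathbb B$, and every convex combination $F$ of base predictors equals $\sqrt k\langle w,\Phi\rangle$ for some $w\in\mathbb B$.

Fix $\theta\in(0,\frac12]$, and let $\mathcal H$ consist of the votes $\mathbf 1\{F\ge0\}$ with $Q_X(|F|\le\theta)\le\varepsilon$. For the 0–1 loss, $\Phi$ is $(2,2)$-aligned and $\omega_Q(\theta/\sqrt k)\le\varepsilon$. The resulting number of moments does not depend on the number of boosting rounds.

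**Corollary 4.2 (Transfer of Improvement).** *In Theorem 3.3, suppose the moments of $\Psi$ match and the loss is as in (1). If $f,\tilde f\in\mathcal H$ satisfy*
$$R_{P^\star}(f)-R_{P^\star}(\tilde f)>2\lambda_{P^\star,Q}+4M\big(\varepsilon+\omega_Q(\gamma)\big),$$
*then $R_Q(\tilde f)<R_Q(f)$.*

As in Amoukou et al., this follows by applying the estimation bound to $f$ and to $\tilde f$.

## 5 Conclusion

Threshold representation is enough for moment matching to certify small discrepancy with subexponentially many moments. For fixed $r$, the count is $2^{o(k)}$ whenever $\varepsilon^{-2}\log(k/\gamma)=o(k^{1/4})$.

The result is asymptotic and its constants are large. We prove that the features exist given $Q_X$, and make no claim about the time or data needed to find them. We do not know whether the exponent $3/4$ is optimal, or whether the dependence on $\gamma$ can be removed.

# Supplementary Materials

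## A Proof of Proposition 3.7

Put $\delta=\varepsilon/20$.

Suppose first that $\delta<k^{-1/8}$, so that $k<k^{3/4}\delta^{-2}$. Take a $\gamma/2$-net of $\mathbb B$ with at most $(5/\gamma)^k$ points. For $w\in\mathbb B$ with nearest net point $u$, set
$$p_w=\mathbf 1\{\langle u,x\rangle\ge0\},\qquad q_w=\mathbf 1\{|\langle u,x\rangle|\le\gamma/2\}.$$
These functions have the required properties, and together with $1$ they span a space of admissible dimension.

From now on we assume $k^{-1/8}\le\delta\le1/40$ and put $\kappa=k^{1/4}$. Thus $\kappa\ge\delta^{-2}\ge1600$.

### A.1 Regular Bins

**Definition A.1 (Regular Vector).** A random vector $y$ in a Euclidean space $\mathcal E$ of dimension at most $k$ is *regular* if $\mathbb E\,yy^\top=I$ and
$$\log\mathbb E\exp\langle B,yy^\top-I\rangle\le\kappa\|B\|_F^2$$
for every symmetric $B$ with $\|B\|_{\rm op}\le1/\kappa$. We do not require $\mathbb Ey=0$.

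The next lemma is related to radial isotropic position (Forster, 2002) and to the entropy-efficient decompositions of Eldan (2020).

**Lemma A.2 (Existence of a Regular Bin).** *Let $\mu$ be a probability measure on $\mathbb B$ and let $\eta\in(0,1]$. There is $\chi:\mathbb B\to(0,1]$ with*
$$\mathbb E_\mu\chi\ge\exp\big(-8k^{3/4}\log(e/\eta)\big)$$
*and the following property. Let $\rho=\chi\mu/\mathbb E_\mu\chi$ and $\Sigma=\mathbb E_\rho xx^\top$. Let $\Pi$ project onto the span $\mathcal E$ of the eigenvectors of $\Sigma$ with eigenvalue at least $\eta^2$. Then $y=\Sigma^{-1/2}\Pi x$ is regular under $\rho$, and $\mathbb E_\rho|x-\Pi x|^2\le k\eta^2$.*

*Proof.* Let $\theta=\kappa/4$. For positive definite $A$, define
$$J(A)=-\theta\log\mathbb E_\mu e^{-x^\top Ax/\theta}+\eta^2\operatorname{tr}A-\log\det A .$$
The first term is nonnegative. The remaining terms tend to infinity when an eigenvalue of $A$ tends to $0$ or $\infty$. Hence $J$ has a minimiser $A$. Set $\chi(x)=e^{-x^\top Ax/\theta}$ and $z=A^{1/2}x$.

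For symmetric $D$ with $\|D\|_{\rm op}\le\frac12$, the inequality $J(A^{1/2}(I-D)A^{1/2})\ge J(A)$ reads
$$\theta\log\mathbb E_\rho e^{z^\top Dz/\theta}\le-\log\det(I-D)-\eta^2\operatorname{tr}(AD).$$
Both sides vanish at $D=0$, so their gradients agree there. This gives $\mathbb E_\rho zz^\top=I-\eta^2A$, that is, $A^{-1}=\Sigma+\eta^2I$. Subtracting the common linear term yields
$$\theta\log\mathbb E_\rho e^{\langle D,\,zz^\top-\mathbb E_\rho zz^\top\rangle/\theta}\le-\log\det(I-D)-\operatorname{tr}D\le\|D\|_F^2.\tag{2}$$

We have $\mathbb E_\rho yy^\top=I$ on $\mathcal E$. Moreover $y=Tz$ with $T=\Sigma^{-1/2}\Pi(\Sigma+\eta^2I)^{1/2}$, and $\|T\|_{\rm op}^2\le2$. If $\|B\|_{\rm op}\le1/\kappa$, then $D=\theta T^\top BT$ satisfies $\|D\|_{\rm op}\le\frac12$ and $\|D\|_F^2/\theta\le\kappa\|B\|_F^2$. So (2) shows that $y$ is regular.

Since $A\preceq\eta^{-2}I$ and $J(A)\le J(I)\le2k$,
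$$-\theta\log\mathbb E_\mu\chi\le2k+\log\det A\le2k\log(e/\eta).$$
This is the bound on the mass. Finally, $\mathbb E_\rho|x-\Pi x|^2$ is a sum of at most $k$ eigenvalues, each below $\eta^2$. ∎

### A.2 Moment Tensors of a Regular Vector

Let $y$ be regular. Put $a=\mathbf 1\{|y|^2\le2k\}$ and $R=\sqrt{2\kappa k}$, and define
$$m_j=\sup_{\|b\|_\infty\le1}\big\|\mathbb E[a\,b(y)\,y^{\otimes j}]\big\|_F^2 .$$

**Lemma A.3.** *Every real random variable $h\in L^2$ satisfies*
$$|\mathbb E[hy]|^2\le\mathbb Eh^2,\qquad\|\mathbb E[h(yy^\top-I)]\|_F^2\le2\kappa\,\mathbb Eh^2.\tag{3}$$
*Moreover $\mathbb P(|y|^2>2k)\le\delta$, and*
$$m_1\le1,\qquad m_3\le6\kappa k,\qquad m_j\le4\,j!\,R^j/\kappa\quad(j\ge2).$$

*Proof.* Expanding Definition A.1 to second order at $B=0$ gives
$$\mathbb E\langle B,yy^\top-I\rangle^2\le2\kappa\|B\|_F^2$$
for all symmetric $B$. Both parts of (3) now follow by duality and Cauchy–Schwarz, and the first gives $m_1\le1$. Taking $B=I$, Chebyshev's inequality gives $\mathbb P(|y|^2>2k)\le2\kappa/k\le\delta$.

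For $m_3$, apply (3) with $h=aby_i$ and sum over the coordinates $i$:
$$\|\mathbb E[ab\,y^{\otimes3}]\|_F^2\le\sum_i\big(4\kappa+2k(\mathbb E[aby_i])^2\big)\le6\kappa k.$$

For the last bound, let $U=\langle y,v\rangle$ with $|v|=1$. The choice $B=vv^\top/\kappa$ gives
$$\mathbb E\big(e^{U^2/\kappa}-1\big)\le e^{2/\kappa}-1\le4/\kappa.$$
Since $t^{j/2}\le j!\,(e^t-1)$ for $t\ge0$ and $j\ge2$, we get $\mathbb E|U|^j\le4\,j!\,\kappa^{j/2-1}$. With primes denoting an independent copy,
$$\|\mathbb E[ab\,y^{\otimes j}]\|_F^2=\mathbb E[ab\,a'b'\langle y,y'\rangle^j]\le(2k)^{j/2}\cdot4\,j!\,\kappa^{j/2-1}.\qquad∎$$

### A.3 Directions of Concentration

The next lemma is the main step. A direction in which $y$ concentrates violates Stein's identity, and the violation is a vector that correlates with that direction. We show that this vector can be estimated from a very noisy copy of the direction. Gaussian perturbation is used in a similar way to bound norms of random tensors (Latała, 2006; Aden-Ali, 2025).

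**Lemma A.4.** *Let $y$ be regular, let $u\in\mathcal E$, and put $L=10/\delta$. Define*
$$\mathcal B=\Big\{v\in\mathcal E:\ L\le|v|\le2L,\ \ \mathbb P\big(|\langle y,u+v\rangle|\le1,\ |y|^2\le2k\big)\ge\delta\Big\}.$$
*There is a set $\mathcal N$ of at most $\exp(Ck^{3/4}\delta^{-2})$ unit vectors such that every $v\in\mathcal B$ has $\langle v,\nu\rangle\ge c_0|v|$ for some $\nu\in\mathcal N$. Here $c_0\in(0,1)$ is an absolute constant.*

*Proof.* **Step 1: a vector field that points along $v$.** Let $\xi$ be the sum of two independent uniform variables on $[-1,1]$, and let
$$f(t)=\int_0^t\Big(\frac{\sin s}{s}\Big)^2ds=\mathbb E_\xi\frac{\sin(\xi t)}{\xi}.$$
Then $|f|\le2$, $f'\ge0$, $f'\ge\frac12$ on $[-1,1]$, and $|f^{(j)}|\le2^{j-1}$ for $j\ge1$. Define
$$F(v)=\mathbb E[a\,f'(\langle y,u+v\rangle)],\qquad G(v)=\mathbb E[a\,f(\langle y,u+v\rangle)\,y],\qquad V(v)=F(v)\,v-G(v).$$

Fix $v\in\mathcal B$. Write $\hat v=v/|v|$ and $\Lambda=F(v)|v|$. We have $F(v)\ge\delta/2$, so $\Lambda\ge5$. By (3), $|G(v)|\le2$. Therefore
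$$\langle V(v),\hat v\rangle\ge\Lambda/2,\qquad|V(v)|\le2\Lambda.\tag{4}$$

**Step 2: derivatives of the field.** The definition of $V$ centres its first derivative:
$$\nabla V(v)=v\otimes\nabla F(v)-\mathbb E\big[a\,f'(\langle y,u+v\rangle)(yy^\top-I)\big].$$
Since $|v|^2\le400\delta^{-2}\le400\kappa$, (3) gives $\|\nabla V(v)\|_F^2\le C\kappa$.

For $j\ge2$, the Leibniz rule gives
$$\begin{aligned}\|\nabla^jV(v)\|_F&\le|v|\,\|\nabla^jF\|_F+j\sqrt k\,\|\nabla^{j-1}F\|_F+\|\nabla^jG\|_F\\&\le2^j\big(|v|\sqrt{m_j}+j\sqrt{k\,m_{j-1}}+\sqrt{m_{j+1}}\big).\end{aligned}$$
By Lemma A.3, together with $\kappa\le R$ and $k\le R^2$,
$$\|\nabla^2V(v)\|_F^2\le C\kappa k,\qquad\|\nabla^jV(v)\|_F^2\le C\,4^j(j+1)!\,R^{j+1}/\kappa\quad(j\ge3).$$

Set $\tau=k^{3/4}$. Then $4R/\tau=4\sqrt2\,k^{-1/8}\le\frac12$ and $R/\kappa=\sqrt2\,k^{3/8}$. Hence
$$\sum_{j\ge1}\frac{\|\nabla^jV(v)\|_F^2}{j!\,\tau^j}\le C\bigg(\frac\kappa\tau+\frac{\kappa k}{\tau^2}+\frac R\kappa\sum_{j\ge3}(j+1)\Big(\frac{4R}\tau\Big)^j\bigg)\le C.\tag{5}$$

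**Step 3: an unbiased estimate from a noisy copy.** Define $\tilde F$ and $\tilde G$ in the same way as $F$ and $G$, with $f$ replaced by
$$\tilde f_y(t)=\mathbb E_\xi\Big[e^{\xi^2|y|^2/(2\tau)}\,\frac{\sin(\xi t)}{\xi}\Big].$$
Put
$$\tilde V(z)=\tilde F(z)\,z-\tau^{-1}\nabla\tilde F(z)-\tilde G(z).$$
This function does not depend on $v$. Since $y$ is bounded where $a=1$, it is smooth and all its derivatives have polynomial growth.

Let $Z\sim N(v,I/\tau)$. The Gaussian characteristic function gives $\mathbb E\tilde F(Z)=F(v)$ and $\mathbb E\tilde G(Z)=G(v)$. Gaussian integration by parts gives $\mathbb E[\tilde F(Z)(Z-v)]=\tau^{-1}\mathbb E\nabla\tilde F(Z)$. Thus $\mathbb E\tilde V(Z)=V(v)$ for every $v\in\mathcal E$.

Differentiating in $v$ gives $\mathbb E\nabla^j\tilde V(Z)=\nabla^jV(v)$. For $v\in\mathcal B$, Parseval's identity for the Hermite expansion, (4) and (5) now yield
$$\mathbb E|\tilde V(Z)|^2=\sum_{j\ge0}\frac{\|\nabla^jV(v)\|_F^2}{j!\,\tau^j}\le4\Lambda^2+C\le C_1^2\Lambda^2\tag{6}$$
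for an absolute constant $C_1\ge1$.

**Step 4: one list for all directions.** Let $c_1=1/(4C_1)$ and
$$A_v=\{z:\langle\tilde V(z),\hat v\rangle>c_1|\tilde V(z)|\}.$$
By (4), (6) and Cauchy–Schwarz,
$$\Lambda/2\le\mathbb E\langle\tilde V(Z),\hat v\rangle\le\Lambda/4+C_1\Lambda\sqrt{\mathbb P(Z\in A_v)},$$
so $\mathbb P(Z\in A_v)\ge c_1^2$.

Let $Z_0\sim N(0,I/\tau)$. The likelihood ratio of $Z$ to $Z_0$ has second moment $e^{\tau|v|^2}$ under the law of $Z_0$. By Cauchy–Schwarz again,
$$\mathbb P(Z_0\in A_v)\ge p_0:=c_1^4e^{-4\tau L^2}.$$

Choose at most $(5/c_1)^k$ members of $\mathcal B$ whose directions form a $c_1/2$-net of $\{\hat v:v\in\mathcal B\}$. Draw $\lceil(1+k\log(5/c_1))/p_0\rceil$ independent copies of $Z_0$. By a union bound, with positive probability they meet $A_v$ for every chosen $v$. Fix such a draw, and let $\mathcal N$ consist of the nonzero values of $\tilde V$ at these points, normalised. The lemma holds with $c_0=c_1/2$. ∎

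Iterating Lemma A.4 gives a counterpart of the critical-index decomposition for halfspaces on the uniform cube (Servedio, 2007).

**Lemma A.5 (Short Description or Anti-concentration).** *Let $y$ be regular. There is a family $\mathcal T$ of at most $\exp(Ck^{3/4}\delta^{-2}\log(1/\gamma))$ pairs $(u,\sigma)$, with $|u|\le2$ and $\gamma/2\le\sigma\le1$, that has the following property. Every $w\in\mathcal E$ with $|w|\le1$ has a pair such that $|w-u|\le\sigma$ and*
$$\sigma\le\gamma\qquad\text{or}\qquad\mathbb P\big(|\langle y,w\rangle|\le\delta\sigma/20,\ |y|^2\le2k\big)<\delta.\tag{7}$$

*Proof.* Let $c_2=\sqrt{1-c_0^2/4}\in(\frac12,1)$. We build a tree of pairs with root $(0,1)$. At a node $(u,\sigma)$ with $\sigma>\gamma$, let $\mathcal N$ be the set from Lemma A.4 for the offset $2Lu/\sigma$. The children of the node are $(u,c_2\sigma)$ and the pairs $(u+c_0\sigma\nu/2,\,c_2\sigma)$ for $\nu\in\mathcal N$. The depth is at most $C\log(1/\gamma)$, which gives the stated size.

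Suppose a node satisfies $|w-u|\le\sigma$, as the root does, but fails (7). We find a child that satisfies its own distance condition. If $|w-u|\le\sigma/2$, the first child does.

Otherwise, $v=2L(w-u)/\sigma$ lies in the set $\mathcal B$ for this node, because $\sigma/(2L)=\delta\sigma/20$. Some $\nu\in\mathcal N$ then has $\langle w-u,\nu\rangle\ge c_0\sigma/2$, and
$$|w-u-c_0\sigma\nu/2|^2\le\sigma^2-c_0^2\sigma^2/2+c_0^2\sigma^2/4=(c_2\sigma)^2.$$

The descent ends at a node satisfying (7). Nodes with $|u|>2$ are never visited and can be discarded. ∎

### A.4 Constructing the Features

*Proof of Proposition 3.7.* Let $\zeta=\delta\gamma/100$ and $\eta=\zeta\sqrt{\delta/k}$. Since $\delta\ge k^{-1/8}$, we have $\log(e/\eta)\le C\log(k/\gamma)$.

**Step 1: bins.** For $i=1,2,\dots$, apply Lemma A.2 to the normalisation of $\prod_{j<i}(1-\chi_j)\,\mu$. This produces $\chi_i$, $\rho_i$, $\Sigma_i$, $\Pi_i$ and a linear map $x\mapsto y_i(x)$. Put
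$$\pi_i=\chi_i\prod_{j<i}(1-\chi_j).$$
Then $\sum_i\pi_i\le1$ and $\pi_i\mu=(\mathbb E_\mu\pi_i)\rho_i$. Stop when $\mathbb E_\mu(1-\sum_i\pi_i)\le\delta$. Each step removes at least an $\exp(-8k^{3/4}\log(e/\eta))$ fraction of the remaining mass. The number of bins is therefore at most $\exp(Ck^{3/4}\log(k/\gamma))$.

Define the core of bin $i$ by
$$K_i=\{x\in\mathbb B:\ |y_i(x)|^2\le2k,\ |x-\Pi_ix|\le\zeta\}.$$
Lemma A.3 and Markov's inequality give $\rho_i(K_i^c)\le\delta+k\eta^2/\zeta^2=2\delta$. Hence the nonnegative function $\pi_0=1-\sum_{i\ge1}\pi_i\mathbf 1_{K_i}$ satisfies $\mathbb E_\mu\pi_0\le3\delta$.

**Step 2: the space.** Let $\mathcal T_i$ be the family from Lemma A.5 for $y_i$ under $\rho_i$. For each $(u,\sigma)\in\mathcal T_i$, cut $K_i$ into slabs according to the value of
$$\big\lfloor\langle y_i(x),u\rangle/(\sigma\sqrt{2k})\big\rfloor.$$
Each pair gives at most $4/\sigma+2\le10/\gamma$ slabs.

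Let $\mathcal V$ be spanned by $1$ and all products of $\pi_i\mathbf 1_S$ with a monomial in $x$ of degree at most $D=\lceil C\sqrt k\,\delta^{-2}\rceil$, where $S$ ranges over the slabs of bin $i$. There are at most $(k+1)^D$ such monomials. Multiplying the numbers of bins, pairs, slabs and monomials gives
$$\dim\mathcal V\le\exp\big(Ck^{3/4}\delta^{-2}\log(k/\gamma)\big).$$

**Step 3: approximation on one core.** Fix $w\in\mathbb B$ and write $s(x)=\mathbf 1\{\langle w,x\rangle\ge0\}$. The vector $w_i=\Sigma_i^{1/2}\Pi_iw$ has norm at most $1$, because $\Sigma_i\preceq I$. Let $(u,\sigma)\in\mathcal T_i$ be its pair from Lemma A.5, and put
$$\alpha=\delta\sigma/20,\qquad t_i(x)=\langle y_i(x),w_i\rangle=\langle\Pi_ix,w\rangle.$$
On $K_i$ we have $|t_i(x)-\langle w,x\rangle|\le\zeta<\alpha/2$.

Let $\phi$ be $0$ below $-\alpha/2$, be $1$ above $\alpha/2$, and be linear in between. Let $\psi$ be $1$ on $[-\alpha/2,\alpha/2]$, be $0$ outside $[-\alpha,\alpha]$, and be linear in between. Both functions are $2/\alpha$-Lipschitz. If $x\in K_i$ and $|t_i(x)|>\alpha/2$, then $\phi(t_i(x))=s(x)$. Therefore
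$$|s-\phi(t_i)|\le\psi(t_i)\qquad\text{on }K_i.$$

Since $|\langle y_i,w_i-u\rangle|\le\sigma\sqrt{2k}$ on $K_i$, the values of $t_i$ on any slab of $(u,\sigma)$ lie in an interval of length $3\sigma\sqrt{2k}$. Jackson's theorem states that a Lipschitz function on an interval has a degree-$D$ polynomial approximation with uniform error at most $C\cdot(\text{Lipschitz constant})\cdot(\text{length})/D$. Here this error is $O(\sqrt k/(\delta D))$.

With a large enough constant in $D$, and after an affine rescaling, we obtain on each slab polynomials in $t_i$ that take values in $[0,1]$ and lie within $\delta$ of $\phi(t_i)$ and $\psi(t_i)$. Call the resulting piecewise polynomials $\phi_i$ and $\psi_i$. On $K_i$,
$$|s-\phi_i|\le\psi_i+2\delta\le\mathbf 1\{|t_i|\le\alpha\}+3\delta.\tag{8}$$

**Step 4: summing over bins.** Define
$$p_w=\sum_{i\ge1}\pi_i\mathbf 1_{K_i}\phi_i,\qquad q_w=\pi_0+\sum_{i\ge1}\pi_i\mathbf 1_{K_i}(\psi_i+2\delta).$$
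Both belong to $\mathcal V$. By (8), $0\le p_w\le1$ and $|s-p_w|\le q_w\le2$ on all of $\mathbb B$.

Either alternative in (7) gives
$$\rho_i\big(K_i\cap\{|t_i|\le\alpha\}\big)\le\delta+\rho_i(|\langle w,x\rangle|\le\gamma).$$
For the second alternative this is immediate. For the first, $\sigma\le\gamma$ implies $\alpha+\zeta\le\gamma$. Summing with weights $\mathbb E_\mu\pi_i$ and using (8),
$$\mathbb E_\mu q_w\le7\delta+\mu(|\langle w,x\rangle|\le\gamma)\le\varepsilon+\mu(|\langle w,x\rangle|\le\gamma).\qquad∎$$

## B Proof of Theorem 3.3

Apply Proposition 3.7 to the law of $\Phi(X)$ under $Q$, and view the members of $\mathcal V$ as functions on $\mathcal X$. Let $\mathcal U$ be spanned by the coordinates of $\Phi$ and all products of $r$ members of $\mathcal V$, with the empty product equal to $1$. Then $\dim\mathcal U\le k+(\dim\mathcal V)^r$.

Auerbach's lemma states that every finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one. Let $\Psi$ list such a basis of $\mathcal U$ for the supremum norm, and put $\Delta=\|\mathbb E_{P^\star}\Psi-\mathbb E_Q\Psi\|_1$. Then
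$$|\mathbb E_{P^\star}u-\mathbb E_Qu|\le\|u\|_\infty\,\Delta\qquad(u\in\mathcal U).\tag{9}$$

If $r=0$, then $\mathcal G\subseteq\mathcal U$ and (9) proves the claim. Suppose $r\ge1$, so that $\mathcal V\subseteq\mathcal U$. For $g$ as in Definition 3.2, define two members of $\mathcal U$:
$$\tilde g=\beta_0+\beta^\top\Phi+\Gamma(p_{w_1},\dots,p_{w_M}),\qquad q=\sum_{l=1}^Mq_{w_l}.$$
By multilinearity, $\Gamma$ maps $[0,1]^M$ into $[0,1]$ and is $1$-Lipschitz in each coordinate there. Hence $|g-\tilde g|\le q$, $\|\tilde g\|_\infty\le2$ and $\|q\|_\infty\le2M$. Applying (9) to $\tilde g$ and to $q$,
$$\begin{aligned}|\mathbb E_{P^\star}g-\mathbb E_Qg|&\le|\mathbb E_{P^\star}\tilde g-\mathbb E_Q\tilde g|+\mathbb E_{P^\star}q+\mathbb E_Qq\\&\le2\,\mathbb E_Qq+2(M+1)\Delta.\end{aligned}$$
Since $\mathbb E_Qq\le M(\varepsilon+\omega_Q(\gamma))$, the discrepancy bound follows. Inequality (1) then gives the risk bound. ∎

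## C Proof of Proposition 3.9

The zero function lies in $\mathcal H_{\rm maj}$, so $\mathcal H_{\rm maj}\subseteq\mathcal G$. Let $\mathcal U$ be the span of $1$ and the coordinates of $\Psi$, and let $d=\dim\mathcal U\le N+1$.

**Part 1: target-independent features.** We use approximate rank, as in Klivans and Sherstov (2010). Let $\operatorname{rk}_{1/4}$ denote the least rank of an entrywise $1/4$-approximation of a matrix. Let $\deg_{1/3}$ denote the least degree of a uniform $1/3$-approximation of a function.

The $(2t,t,f)$-pattern matrix of a $\pm1$-valued function $f$ of $t$ bits has rows indexed by the assignments to $t$ pairs of bits. Each column applies $f$ to one literal from each pair. Sherstov (2011) proved that this matrix has $\operatorname{rk}_{1/4}\ge15^{-2}\,2^{\deg_{1/3}f}$. Paturi (1992) proved that majority on $t$ bits has $\deg_{1/3}\ge ct$.

Take the largest odd $t\le n/2$ and let $f$ be majority. Every column then has the form $2h-1$ with $h\in\mathcal H_{\rm maj}$. If $N\le2^{cn}$ for a small enough $c$, some column lies at uniform distance more than $1/4$ from $\mathcal U$.

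By duality, there is a signed measure $\nu$ with $\|\nu\|_1=1$ that annihilates $\mathcal U$ and has $\nu(2h-1)>1/4$. Since $\nu(1)=0$, we have $\nu(h)>1/8$ and $\nu=(\nu_1-\nu_2)/2$ for probability measures $\nu_1,\nu_2$. Take $Q_X=\nu_1$ and $P_X=(\nu_1+\nu_2)/2$.

**Part 2: binning.** For each fixed $x'$, Hoeffding's inequality gives $Q_X(\langle x,x'\rangle>n/2)\le e^{-n/8}$. So every bin of mass above $e^{-n/8}$ contains two points $x,x'$ at Hamming distance at least $n/4$. These bins carry total mass at least $1/2$.

For uniform $a\in\{\pm1\}^n$, write $\langle a,x\rangle=A+B$ and $\langle a,x'\rangle=A-B$. Here $A$ and $B$ are independent sums of signs, and $B$ has at least $n/4$ terms. Chebyshev's inequality gives $\mathbb P(|A|\le\sqrt n)\ge1/4$. The central limit theorem gives $\mathbb P(|B|>\sqrt n)\ge c$ for large $n$. When both events hold, $\mathbf 1\{\langle a,\cdot\rangle\ge\frac12\}$ separates $x$ from $x'$.

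By averaging, some $h\in\mathcal H_{\rm maj}$ is nonconstant on bins of total mass at least $c$. Move the mass of each bin either to a maximiser of $h$ in that bin or to a minimiser. This gives two distributions with the target's moments whose means of $h$ differ by at least $c$. One of them has discrepancy at least $c/2$.

**Part 3: dependence on accuracy.** Every $h\in\mathcal H_{\rm maj}$ is within $\varepsilon$ of $\mathcal U$ in $L^1(Q_X)$. Otherwise, duality gives a function $\varphi$ orthogonal to $\mathcal U$ with $|\varphi|\le1$ and $\mathbb E_Q[\varphi h]>\varepsilon$. The distribution $(1+\varphi)Q_X$ would then contradict the hypothesis.

We pass from thresholds to parities, in the spirit of Kalai et al. (2008). For $|S|=m$, the parity $x_S=\prod_{i\in S}x_i$ is a function of $\sum_{i\in S}x_i$. This sum lies in $[-4\sqrt m,4\sqrt m]$ except with probability $1/16$. On that range the parity has at most $4\sqrt m$ jumps, each of size $2$. Hence some $u_S\in\mathcal U$ satisfies
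$$\|u_S-x_S\|_1\le\tfrac18+8\varepsilon\sqrt m\le\tfrac12 .$$

Let $b_1,\dots,b_d$ be an Auerbach basis of $\mathcal U$ in $L^1(Q_X)$. The coefficients of $u_S$ in this basis are at most $2$ in absolute value. The event $\Omega=\{\sum_j|b_j|\le4d\}$ has probability at least $3/4$, so $\mathbb E_Q[x_Su_S\mathbf 1_\Omega]\ge1/4$. By Cauchy–Schwarz,
$$\sum_j\big(\mathbb E_Q[x_Sb_j\mathbf 1_\Omega]\big)^2\ge\frac1{64d}.$$
Summing over $S$ and using Bessel's inequality,
$$\frac1{64d}\binom nm\le\sum_j\mathbb E_Q[b_j^2\mathbf 1_\Omega]\le4d^2.\qquad∎$$
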